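\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Analysis of Online Coordinate Descent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bounds of Lin, Shames and Ne\v{s}i\'c for online coordinate descent. A random coordinate step and a cyclic sweep are each compared with one gradient step, and their seven theorems then follow from three elementary lemmas. The constants are the same or smaller, once two of the printed statements have been corrected. The random rule is also shown to have dynamic regret of the order of the squared path length. Finally, examples show that the corrections are necessary, and that the three further bounds stated in that work as corollaries for deterministic rules are false.
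\end{abstract}

\section{Introduction}

In online convex optimization, a decision must be made at each time before the current cost function is known, and performance is measured by regret. For online gradient descent, static regret of order $\sqrt T$ over a horizon $T$ is proved in \cite{Z}, together with a dynamic bound in terms of path length. Strong convexity lowers the static regret to order $\log T$ \cite{HAK}. If the costs are also smooth, the dynamic regret is controlled by the path length $C_T$ of the minimizers \cite{MSJR}, or by their squared path length $C_{T,2}$ \cite{ZYYJZ}. The work \cite{HSG} extends this tracking argument to arbitrary contractive algorithms.

Coordinate descent changes only one of $P$ blocks of variables at each step. Static regret bounds for a random choice of block, with smooth costs and separable regularizers, are given in \cite{WB}, and tracking errors under random block updates are studied in \cite{BMCD}. Lin, Shames and Ne\v{s}i\'c \cite{LSN} treat static and dynamic regret for the random, cyclic and Gauss--Southwell rules. Their main result is a table of regret bounds, stated precisely as their Theorems 1--7. We know of no proof of this set of theorems other than the original one.

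This paper makes three contributions. First, we give a simpler proof of those seven theorems. For the random rule, one identity replaces the separate expansions in \cite{LSN}. The summation over doubling epochs, the co-coercivity inequality and the conditional Jensen step are not needed. For the deterministic rules, three theorems become one. Pythagoras' theorem replaces the triangular double sum that \cite{LSN} adapts from \cite{BT}, and no growth estimate for an unfinished sweep is required. The tracking recursion is summed in one lemma instead of four proofs.

Second, the shorter proof gives more. The random rule attains $O(C_{T,2})$ without bounded gradients. For the deterministic rules, the condition on the number $k$ of steps per round loses a factor that is exponential in $P$.

Lastly, we identify the claims of \cite{LSN} that cannot be proved as printed. Its Theorems 3 and 5 need corrections that leave the orders unchanged (Remarks \ref{r:three} and \ref{r:five}). Its Corollaries 1--3, which supply the remaining entries of its table, are false. Table \ref{tab} collects the results.

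\begin{table}[ht]
\centering
\caption{Orders of regret for $C_T,C_{T,2}\ge1$ (C: convex, SC: strongly convex). The last column assumes smooth costs with $\nabla f_t(x_t^*)=0$ and, for the deterministic rules, a large enough $k$.}
\label{tab}
\smallskip
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Rule & static, C & static, SC & dynamic, C & dynamic, SC\\
\hline
Random & $\sqrt T$ (Thm.~\ref{t1}) & $\log T$ (Thm.~\ref{t2}) & $\sqrt{C_TT}$ (Thm.~\ref{t3}) & $C_T$, $C_{T,2}$ (Thm.~\ref{t4})\\
\hline
Cyclic & \multicolumn{3}{c|}{as above if $k=P$ and the costs are smooth (Prop.~\ref{p1});} & $C_{T,2}$ (Thm.~\ref{t5})\\
 & \multicolumn{3}{c|}{can be linear in $T$ if $k<P$ (Example \ref{e1})} & \\
\hline
Gauss--Southwell & \multicolumn{3}{c|}{can be linear in $T$ for every $k$ (Example \ref{e2})} & $C_{T,2}$ (Thm.~\ref{t5})\\
\hline
\end{tabular}
\end{table}

The individual tools are known, and the simplification comes from combining them. The identity behind Lemma \ref{l1} appears in work on random block fixed-point iterations \cite[(3.12)]{CP}. The telescoping in Theorems \ref{t1}--\ref{t3} is that of \cite{Z,HAK}, as it is in \cite{LSN}, so the saving there is modest. Lemma \ref{l2} is a mean-square form of the argument in \cite{MSJR,ZYYJZ} and \cite[Theorem 2.1]{HSG}. The view of a sweep as a perturbed gradient step in Lemma \ref{l3} goes back to Luo and Tseng \cite{LT}; see also \cite{KSL}. The passage from descent to a linear rate is Polyak's argument, applied to coordinate methods in \cite{KNS}. Each of these is proved below.

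Sections \ref{s2} and \ref{s3} describe the problem and the algorithms. Section \ref{s4} treats the random rule and Section \ref{s5} the deterministic rules. Section \ref{s6} contains the counterexamples, and Section \ref{s7} concludes.

\emph{Notation}: We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$ for the mean-square norm of a random vector. The space $\R^n$ is split into $P$ blocks of coordinates. Block $i$ of $x$ is $x_{(i)}$, and $U_i$ is the orthogonal projector onto that block. Results of \cite{LSN} are numbered as in its revised version, which includes a constraint set.

\section{Problem formulation}\label{s2}

Let $\Theta\subseteq\R^n$ be non-empty, closed and convex. Let $f_1,f_2,\ldots:\R^n\to\R$ be a non-random sequence of continuously differentiable convex functions. Thus
\begin{equation}\label{sc}
f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\tfrac\mu2|y-x|^2\qquad(x,y\in\R^n,\ t\ge1)
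\end{equation}
holds with $\mu=0$, and possibly with some $\mu>0$. Let $x_t^*$ minimize $f_t$ over $\Theta$, and let $x^*$ minimize $\sum_{t=1}^Tf_t$ over $\Theta$. The static and dynamic regrets of decisions $x_t\in\Theta$ are
\[
R_T^s=\sum_{t=1}^T\bigl(\E f_t(x_t)-f_t(x^*)\bigr),\qquad
R_T^d=\sum_{t=1}^T\bigl(\E f_t(x_t)-f_t(x_t^*)\bigr).
\]
Put $\delta_t=|x_t^*-x_{t-1}^*|$, where $x_0^*$ is an arbitrary point. As in \cite{LSN}, define
\[
C_T=\sum_{t=1}^T\delta_t,\quad C_{T,2}=\sum_{t=1}^T\delta_t^2,\quad
C_1=|x_1-x_1^*|-\delta_1,\quad C_2=|x_1-x_1^*|^2-2\delta_1^2 .
\]

\section{Online coordinate descent algorithms}\label{s3}

Fix $x_1\in\Theta$, stepsizes $\alpha_t>0$ and an integer $k\ge1$. Round $t$ consists of $k$ coordinate steps followed by the projection onto $\Theta$:
\[
z_0=x_t,\qquad z_j=z_{j-1}-\alpha_tU_{i_j}\nabla f_t(z_{j-1})\quad(1\le j\le k),\qquad x_{t+1}=\Pi_\Theta(z_k).
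\]
The blocks $i_j$ are chosen by one of three rules.
\begin{itemize}
\item \emph{Random} (Algorithm 1 of \cite{LSN}): $k=1$, and the block is uniformly distributed and independent of the past.
\item \emph{Cyclic} (Algorithm 4, or Algorithm 2 if $k=1$): the blocks are taken in cyclic order, continuing from one round to the next.
\item \emph{Gauss--Southwell} (Algorithm 5, or Algorithm 3 if $k=1$): $i_j$ maximizes $|U_i\nabla f_t(z_{j-1})|$ over $i$.
\end{itemize}
The projection enters the upper bounds only through the standard fact that $|x_{t+1}-u|\le|z_k-u|$ for all $u\in\Theta$.

\section{Regret bounds for the random selection rule}\label{s4}

In mean square, a random coordinate step acts like a full gradient step taken with probability $1/P$.

\begin{lemma}\label{l1}
Under the random rule, for every fixed $u\in\Theta$,
\[
\|x_{t+1}-u\|^2\le\Bigl(1-\frac1P\Bigr)\|x_t-u\|^2+\frac1P\|x_t-\alpha_t\nabla f_t(x_t)-u\|^2 .
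\]
\end{lemma}
\begin{proof}
Given $x_t$, each block of $z_1$ is that of $x_t-\alpha_t\nabla f_t(x_t)$ with probability $1/P$, and that of $x_t$ otherwise. Summing over the blocks shows that the right-hand side equals $\|z_1-u\|^2$.
\end{proof}

\subsection{Static regret for convex functions}

\begin{assumption}\label{a1}
For all $t$ and all horizons $T$: (i) $|\nabla f_t(x)|\le G$ for $x\in\Theta$; (ii) $|x_t-x^*|\le R$.
\end{assumption}

By \eqref{sc} and item (i), for $x,u\in\Theta$,
\[
|x-\alpha_t\nabla f_t(x)-u|^2\le(1-\alpha_t\mu)|x-u|^2-2\alpha_t\bigl(f_t(x)-f_t(u)\bigr)+\alpha_t^2G^2 .
\]
Insert this in Lemma \ref{l1} and multiply by $w_t=P/(2\alpha_t)$ to get
\begin{equation}\label{step}
\E f_t(x_t)-f_t(u)\le\bigl(w_t-\tfrac\mu2\bigr)\|x_t-u\|^2-w_t\|x_{t+1}-u\|^2+\tfrac12\alpha_tG^2 .
\end{equation}
Summing with $u=x^*$ and $w_0=0$ gives
\begin{equation}\label{static}
R_T^s\le\sum_{t=1}^T\bigl(w_t-w_{t-1}-\tfrac\mu2\bigr)\|x_t-x^*\|^2+\frac{G^2}2\sum_{t=1}^T\alpha_t .
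\end{equation}

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold, and let $\alpha_t=2^{-q/2}$ for $2^q\le t<2^{q+1}$, $q=0,1,\ldots$. Then the random rule satisfies
\[
R_T^s\le\bigl(\tfrac12PR^2+\sqrt2\,G^2\bigr)\sqrt T .
\]
\end{theorem}
\begin{proof}
Take $\mu=0$ in \eqref{static}. Since $w_t$ is non-decreasing, the first sum is at most $w_TR^2$. Since $1/\sqrt t\le\alpha_t\le\sqrt{2/t}$, we have $w_T\le P\sqrt T/2$ and $\sum_{t\le T}\alpha_t\le2\sqrt{2T}$.
\end{proof}

This implies \cite[Theorem 1]{LSN}, where the coefficient of $G^2$ is $1+1/\sqrt2>\sqrt2$.

\subsection{Static regret for strongly convex functions}

\begin{assumption}\label{a2}
Inequality \eqref{sc} holds with $\mu>0$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 2]{LSN}}]\label{t2}
Let Assumptions \ref{a1}(i) and \ref{a2} hold, and let $\alpha_t=P/(\mu t)$. Then the random rule satisfies
\[
R_T^s\le\frac{PG^2}{2\mu}(1+\log T).
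\]
\end{theorem}
\begin{proof}
Here $w_t=\mu t/2$, so the first sum in \eqref{static} vanishes, and $\sum_{t\le T}1/t\le1+\log T$.
\end{proof}

\subsection{Dynamic regret for convex functions}

\begin{theorem}\label{t3}
Let Assumption \ref{a1}(i) hold, and use the random rule with $\alpha_t=\alpha=\sqrt{C_T/T}>0$. If a fixed ball of radius $R$ contains $x_1,\ldots,x_{T+1}$, $x_1^*$ and $x_T^*$, then
\begin{equation}\label{dyn1}
R_T^d\le\Bigl(\frac{5PR^2}{2\sqrt{C_T}}+PR\sqrt{C_T}+\frac{G^2}2\sqrt{C_T}\Bigr)\sqrt T .
\end{equation}
If instead Assumption \ref{a1}(ii) holds, then
\begin{equation}\label{dyn2}
R_T^d\le\Bigl(\frac{PR^2}{2\sqrt{C_T}}+2PR\sqrt{C_T}+\frac{G^2}2\sqrt{C_T}\Bigr)\sqrt T .
\end{equation}
\end{theorem}
\begin{proof}
In the first case, put the origin at the center of the ball. In the second, put it at $x_1^*$, which is $x^*$ for the horizon $1$. Either way $|x_t|\le R$. Let $u_t=x_t^*$ for $1\le t\le T$ and $u_0=u_{T+1}=0$, and let $\Lambda$ be the length of the closed polygon $u_0,\ldots,u_{T+1}$. Then
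\[
\sum_{t=1}^T\bigl(|x_t-u_t|^2-|x_{t+1}-u_t|^2\bigr)
=|x_1|^2-|x_{T+1}|^2+2\sum_{t=1}^{T+1}\langle x_t,u_{t-1}-u_t\rangle\le R^2+2R\Lambda .
\]
So \eqref{step}, with $u=u_t$ and $\mu=0$, gives $R_T^d\le\frac P{2\alpha}(R^2+2R\Lambda)+\frac12\alpha G^2T$. Finally, $\Lambda\le C_T+2R$ in the first case and $\Lambda\le2C_T$ in the second.
\end{proof}

\begin{remark}\label{r:three}
Theorem 3 of \cite{LSN} states \eqref{dyn1} under Assumption \ref{a1}, with $5R^2$ in place of $5PR^2$. Its proof tacitly uses the ball condition, and carries the factor $P$ until the last line. Thus \eqref{dyn1} is the bound that the argument there supports. Examples \ref{e3} and \ref{e4} show that neither the factor nor the condition can be dropped. Inequality \eqref{dyn2} gives the claimed order under Assumption \ref{a1} alone.
\end{remark}

\subsection{Dynamic regret for strongly convex functions}

\begin{assumption}\label{a3}
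Every $\nabla f_t$ is $L$-Lipschitz on $\R^n$.
\end{assumption}

The next lemma applies to all three rules.

\begin{lemma}\label{l2}
Suppose that $0\le\rho<1$ and
\begin{equation}\label{contr}
\|x_{t+1}-x_t^*\|\le\rho\|x_t-x_t^*\|\qquad\text{for all }t.
\end{equation}
If Assumption \ref{a1}(i) holds, then $R_T^d\le G(C_T+C_1)/(1-\rho)$. If Assumption \ref{a3} holds and $\nabla f_t(x_t^*)=0$ for all $t$, then for every $\theta\in(\rho^2,1)$,
\begin{equation}\label{sq}
R_T^d\le\frac{L}{2(1-\rho^2/\theta)}\Bigl(|x_1-x_1^*|^2+\frac1{1-\theta}\sum_{t=2}^T\delta_t^2\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $d_t=\|x_t-x_t^*\|$. The triangle inequality and convexity of the square give
\[
d_{t+1}\le\rho d_t+\delta_{t+1},\qquad d_{t+1}^2\le\frac{\rho^2d_t^2}{\theta}+\frac{\delta_{t+1}^2}{1-\theta}.
\]
Summing over $t<T$,
\[
(1-\rho)\sum_{t=1}^Td_t\le d_1+\sum_{t=2}^T\delta_t=C_T+C_1,\qquad
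\Bigl(1-\frac{\rho^2}\theta\Bigr)\sum_{t=1}^Td_t^2\le d_1^2+\sum_{t=2}^T\frac{\delta_t^2}{1-\theta}.
\]
Term $t$ of $R_T^d$ is at most $Gd_t$ in the first case and at most $Ld_t^2/2$ in the second.
\end{proof}

\begin{theorem}\label{t4}
Let Assumptions \ref{a2} and \ref{a3} hold, let $\nabla f_t(x_t^*)=0$ for all $t$, and let $\alpha_t=\alpha\le2/(\mu+L)$. Then the random rule satisfies \eqref{sq} with $\rho=\sqrt{1-\alpha\mu(2-\alpha\mu)/P}$. If Assumption \ref{a1}(i) also holds, then
\[
R_T^d\le\frac G{1-\rho}(C_T+C_1).
\]
\end{theorem}
\begin{proof}
The map $x\mapsto x-\alpha\nabla f_t(x)$ fixes $x_t^*$, and it is $(1-\alpha\mu)$-Lipschitz. Indeed, if $f_t$ is $C^2$, the Jacobian is symmetric with spectrum in $[1-\alpha L,1-\alpha\mu]$, and $\alpha L-1\le1-\alpha\mu$. The general case follows by mollifying $f_t$, which preserves both assumptions, and passing to the limit. Lemma \ref{l1} now gives \eqref{contr}, because $1-\frac1P+\frac1P(1-\alpha\mu)^2=\rho^2$. Apply Lemma \ref{l2}.
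\end{proof}

Since $2-\alpha\mu\ge2L/(\mu+L)$, we have $1-\rho\ge e:=1-\sqrt{1-\frac{2\alpha}P\frac{\mu L}{\mu+L}}$. This yields the bound $G(C_T+C_1)/e$ of \cite[Theorem 4]{LSN}.

\section{Regret bounds for the deterministic selection rules}\label{s5}

A sweep, meaning $P$ consecutive cyclic steps within one round, is a gradient step up to an error proportional to its own length.

\begin{lemma}\label{l3}
Let Assumption \ref{a3} hold. Let $z_0,\ldots,z_P$ be a sweep with stepsize $\alpha$, and write $z_P=z_0-\alpha g$. Then
\[
|g|^2=\sum_{j=1}^P|U_{i_j}\nabla f_t(z_{j-1})|^2,\qquad |g-\nabla f_t(z_0)|\le\alpha L\sqrt P\,|g| .
\]
\end{lemma}
\begin{proof}
The steps lie in different blocks, so they are orthogonal. This gives the equality, and also $|z_{j-1}-z_0|\le\alpha|g|$. Block $i_j$ of $g-\nabla f_t(z_0)$ equals that of $\nabla f_t(z_{j-1})-\nabla f_t(z_0)$. Hence each of the $P$ blocks has norm at most $\alpha L|g|$.
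\end{proof}

\subsection{Static regret, and dynamic regret for convex functions}

Corollaries 1--3 of \cite{LSN} assert the orders of Theorems \ref{t1}--\ref{t3} for both deterministic rules with $k=1$. Section \ref{s6} refutes them. The following substitute is not needed for the seven theorems.

\begin{proposition}\label{p1}
Let Assumptions \ref{a1}(i) and \ref{a3} hold, and let $\Theta$ have diameter $D<\infty$. Then Theorems \ref{t1}--\ref{t3} hold for the cyclic rule with $k=P$, if in their stepsizes and bounds the pair $(P,G)$ is replaced by $(1,\hat G)$, where $\hat G=2(G+L\sqrt PD)$.
\end{proposition}
\begin{proof}
Write $\alpha=\alpha_t$ and $M=L\sqrt P$. For $u\in\Theta$, let
\[
\Delta=|x_{t+1}-u|^2-|x_t-u|^2+2\alpha\langle\nabla f_t(x_t),x_t-u\rangle .
\]
If $2\alpha M\le1$, Lemma \ref{l3} gives $|g|\le2G$ and $|g-\nabla f_t(x_t)|\le2\alpha MG$. Expanding $|x_t-\alpha g-u|^2$ then gives $\Delta\le4\alpha^2(G^2+MGD)$. If $2\alpha M>1$, then $\Delta\le D^2+2\alpha GD\le4\alpha^2(M^2D^2+MGD)$. So $\Delta\le\alpha^2\hat G^2$ in both cases. With \eqref{sc}, this yields \eqref{step} for the pair $(1,\hat G)$, and the three proofs use the algorithm only through \eqref{step}.
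\end{proof}

\subsection{Dynamic regret for strongly convex functions}

\begin{assumption}\label{a4}
For all $t$, $i$ and $x,v\in\R^n$, $|U_i(\nabla f_t(x+U_iv)-\nabla f_t(x))|\le L_{\max}|U_iv|$.
\end{assumption}

\begin{theorem}\label{t5}
Let Assumptions \ref{a2}--\ref{a4} hold, let $\nabla f_t(x_t^*)=0$ for all $t$, and let $\alpha_t=\alpha<2/L_{\max}$. Put $a=\alpha-\alpha^2L_{\max}/2$ and
\[
B=\frac L\mu\Bigl(1-\frac{2\mu a}P\Bigr)^k\ \ \text{(Gauss--Southwell)},\qquad
B=\frac L\mu\Bigl(1-\frac{2\mu a}{(1+\alpha L\sqrt P)^2}\Bigr)^{\lfloor k/P\rfloor}\ \ \text{(cyclic)}.
\]
If $B<1$, then \eqref{sq} holds with $\rho^2=B$. In particular, if $B<1/2$, then
\begin{equation}\label{det}
R_T^d\le\frac L{2-4B}(2C_{T,2}+C_2).
\end{equation}
\end{theorem}
\begin{proof}
Since $0<2\mu a\le\mu/L_{\max}\le1$, both bases lie in $[0,1)$. Fix $t$ and let $F=f_t-f_t(x_t^*)$. Minimizing \eqref{sc} over $y$ gives $|\nabla F|^2\ge2\mu F$. Integrating $\nabla F$ along step $j$ and using Assumption \ref{a4} gives
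\begin{equation}\label{desc}
F(z_{j-1})-F(z_j)\ge a\,|U_{i_j}\nabla F(z_{j-1})|^2 .
\end{equation}
For a Gauss--Southwell step, the right-hand side is at least $\frac aP|\nabla F(z_{j-1})|^2\ge\frac{2\mu a}PF(z_{j-1})$. For a sweep, \eqref{desc} and Lemma \ref{l3} give
\[
F(z_0)-F(z_P)\ge a|g|^2\ge\frac{a\,|\nabla F(z_0)|^2}{(1+\alpha L\sqrt P)^2}\ge\frac{2\mu a}{(1+\alpha L\sqrt P)^2}F(z_0).
\]
A cyclic round begins with $\lfloor k/P\rfloor$ sweeps, and by \eqref{desc} its remaining steps do not increase $F$. So under either rule $F(z_k)\le\frac\mu LB\,F(x_t)$, and
\[
\tfrac\mu2|x_{t+1}-x_t^*|^2\le\tfrac\mu2|z_k-x_t^*|^2\le F(z_k)\le\tfrac\mu LB\,F(x_t)\le\tfrac\mu2B\,|x_t-x_t^*|^2 .
\]
This is \eqref{contr} with $\rho^2=B$. Apply Lemma \ref{l2}, with $\theta=1/2$ for \eqref{det}.
\end{proof}

\begin{remark}\label{r:six}
Theorems 6 and 7 of \cite{LSN} state \eqref{det} with $B$ replaced, in both hypothesis and conclusion, by
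\[
B'=\frac L\mu(1-2\mu A)^{(k+1-P)/P}(1+\alpha L_{\max})^{2P-2}.
\]
Here $A=a/(2+2\alpha^2L^2P)$ for the cyclic rule and $A=a/P$ for the Gauss--Southwell rule. We have $(1+\alpha L\sqrt P)^2\le2+2\alpha^2L^2P$ and $k\ge\lfloor k/P\rfloor\ge(k+1-P)/P$. Hence $B\le B'$, and both theorems follow.
\end{remark}

\begin{remark}\label{r:five}
Theorem 5 of \cite{LSN} is the Gauss--Southwell case with $k=1$. Its conditions on $P$ and $\alpha$ amount to $2a>P(\frac1\mu-\frac1{2L})$, which is $B<1/2$. Its conclusion, $R_T^d\le L(C_{T,2}+C_2)/B_4$, needs two corrections. The constant must be $B_4=1/2-B$, as in the proof there; the value $1/2-\sqrt{L(1/\mu-a/P)}$ in the statement is negative, since $2\mu a\le1$. Also, $x_0^*$ cannot be arbitrary, since $C_{T,2}+C_2<0$ for large $\delta_1$. With the natural choice $x_0^*=x_1^*$, or whenever $C_2\ge0$, the bound \eqref{det} is at most half of the claimed one.
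\end{remark}

\section{Counterexamples}\label{s6}

The first two examples use finitely many strongly convex quadratics on a compact set, so Assumptions \ref{a1}--\ref{a4} hold with constants independent of $T$. In both, $C_T=1$ and the regret is linear in $T$.

\begin{example}[Cyclic rule, $k<P$, any stepsizes]\label{e1}
Let $n=P$, $\Theta=[0,1]^P$ and $x_1=0$. In round $t$, choose a block $j$ that the round does not visit, and set
\[
f_t(x)=\tfrac12(x_{(j)}-1)^2+\tfrac12\sum_{i\ne j}(x_{(i)}-x_{(j)})^2 .
\]
Every $f_t$ has minimum $0$ at $(1,\ldots,1)$; take $x_0^*$ at distance $1$ from this point. Since $U_i\nabla f_t(0)=0$ for $i\ne j$, the iterates stay at $0$. Thus $R_T^s=R_T^d=T/2$.
\end{example}

\begin{example}[Gauss--Southwell rule, any $k$]\label{e2}
Let $n=P=2$, $\Theta=[0,1]^2$, $x_1=x_0^*=0$ and $T\ge4$. Set $f_t(x)=\frac12|x-b_t|^2$, with $b_t=0$ for $t\le3$ and $b_t=(-2^k,1)$ afterwards. Suppose $\alpha_t\le1/2$ for $t\ge4$. This covers the stepsizes $1/\sqrt t$, $1/(\mu t)$ with $\mu=1$, and $\sqrt{C_T/T}$ of the three corollaries.

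The first three rounds do not move. In a later round starting at $0$, the gradient after $j<k$ steps in the first coordinate is $(2^k(1-\alpha_t)^j,-1)$, whose first entry is at least $2$. So all $k$ steps decrease the first coordinate, and the projection returns to $0$. Comparison with the point $(0,1)$ gives $R_T^d\ge R_T^s\ge T/2-3$.
\end{example}

Stalling at an active constraint is a familiar defect of the plain Gauss--Southwell rule; see \cite{NSLFK} for variants that account for constraints. The corollaries in \cite{LSN} rest on its Proposition 1. The proof of that proposition bounds the gap between the coordinate and gradient trajectories by the error of a single step, but these errors accumulate.

The last two examples justify Remark \ref{r:three}. Both use the random rule with $\alpha=\sqrt{C_T/T}$.

\begin{example}[The factor $P$ in \eqref{dyn1}]\label{e3}
Let $n=P=12$, let $\Theta$ be the unit ball, and take $f_t(x)=|x|^2/2$, $|x_1|=1$ and $|x_0^*|=1/100$. Then $R=G=1$ and $C_T=1/100$. The projection is never active, and $\|x_t\|^2=(1-\alpha(2-\alpha)/12)^{t-1}$. Hence $R_T^d\sim3/\alpha=30\sqrt T$ as $T\to\infty$. The bound printed in \cite{LSN} equals $26.25\sqrt T$.
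\end{example}

\begin{example}[The ball condition in \eqref{dyn1}]\label{e4}
Let $n=P=1$, $\Theta=[-1,8]$, $x_1=x_0^*=0$, $T=4m$ and $\alpha=\sqrt{10/T}$. Use the cost $T^{-1/4}x^2$ for $m$ rounds, then $x/(\alpha m)$ for $m$ rounds, then $-x/(\alpha m)$ for $2m$ rounds. The minimizers are $0$, $-1$ and $8$, so $C_T=10$. The iterates rest at $0$, move to $-1$, and then move to $1$.

Every partial sum of the costs has its minimizer within $T^{1/4}/(2\alpha m)=O(T^{-1/4})$ of $0$. So Assumption \ref{a1} holds with $R\to1$ and $G\to0$ as $m\to\infty$, and the right-hand side of \eqref{dyn1} is $(12.5+o(1))/\alpha$. However, each of the last $2m$ rounds contributes at least $7/(\alpha m)$, so $R_T^d\ge14/\alpha$.
\end{example}

\section{Summary}\label{s7}

Theorems 1--7 of \cite{LSN}, with the necessary corrections to two of them, follow from two comparisons with a gradient step, telescoping, and one tracking recursion. The same argument gives a squared path-length bound for the random rule and weaker conditions on $k$ for the deterministic rules. The other bounds claimed for one deterministic step per round are false. For the cyclic rule with smooth costs on a bounded set, one full sweep per round restores them.

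\begin{thebibliography}{99}

\bibitem{BMCD} N.~Bastianello, L.~Madden, R.~Carli, and E.~Dall'Anese. A stochastic operator framework for static and online optimization with sub-Weibull errors. arXiv:2105.09884, 2021.

\bibitem{BT} A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM Journal on Optimization}, 23(4):2037--2060, 2013.

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping II: mean-square and linear convergence. arXiv:1704.08083, 2017.

\bibitem{HSG} H.~Hadiji, S.~Sachs, and C.~Guzm\'an. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059, 2024.

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem{KSL} M.~Kadkhodaie, M.~Sanjabi, and Z.-Q. Luo. On the linear convergence of the approximate proximal splitting method for non-smooth convex optimization. arXiv:1404.5350, 2014.

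\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. arXiv:1608.04636, 2016.

\bibitem{LSN} Y.~Lin, I.~Shames, and D.~Ne\v{s}i\'c. Online convex optimization using coordinate descent algorithms. \emph{Automatica}, 2024. arXiv:2201.10017.

\bibitem{LT} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Annals of Operations Research}, 46:157--178, 1993.

\bibitem{MSJR} A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro. Online optimization in dynamic environments: improved regret rates for strongly convex problems. In \emph{55th IEEE Conference on Decision and Control}, pages 7195--7201, 2016.

\bibitem{NSLFK} J.~Nutini, M.~Schmidt, I.~Laradji, M.~Friedlander, and H.~Koepke. Coordinate descent converges faster with the Gauss--Southwell rule than random selection. In \emph{International Conference on Machine Learning}, pages 1632--1641, 2015.

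\bibitem{WB} H.~Wang and A.~Banerjee. Randomized block coordinate descent for online and stochastic optimization. arXiv:1407.0107, 2014.

\bibitem{ZYYJZ} L.~Zhang, T.~Yang, J.~Yi, R.~Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. In \emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem{Z} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{International Conference on Machine Learning}, pages 928--936, 2003.

\end{thebibliography}
\end{document}
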